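# One echo is optimal for testing symmetries of reversible quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal error for testing whether an unknown unitary $U$ lies in a given subgroup is known exactly when $U$ can only be run forward, and a parallel protocol attains it. We solve the problem when $U^\dagger$ is also available. For every compact group, closed subgroup and number of queries, the optimal type-II error is attained by a single echo: one layer of backward queries, one fixed operation, and one layer of forward queries. In this task, a query to the inverse is worth exactly as much as a query to the complex conjugate. We then compute the factor by which the inverse reduces the sample complexity as the target error tends to zero. It is $\mathcal O(\sqrt d)$ for every closed subgroup of $\mathrm U(d)$, and it equals $\sqrt{d-1}$ for testing whether a given state is an eigenstate. For identity, Z-symmetry and T-symmetry testing it tends to $\pi/2$ as $d\to\infty$. Parallel protocols cease to be optimal: even with access to $U^\dagger$, they can need $\Omega(\sqrt d)$ times as many queries as the echo.

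**Introduction.**— A symmetry of quantum dynamics confines the evolution to a subgroup of the unitary group. Chen *et al.* [1] formulated its detection as a hypothesis test against a Haar-random unitary. Hayashi, Chen, Zhu and Wang [2] found the optimal type-II error for every subgroup. They also showed that adaptivity and indefinite causal order give no advantage over parallel queries. The resources needed by optimal probes were studied in [3]. Parallel protocols are likewise optimal in group estimation, group discrimination and coset identification [4–6].

These results use forward evolution only. However, a circuit can usually be run backward, and this ability is known to matter [7–9]. For example, amplitude estimation to precision $\varepsilon$ in dimension $d$ takes $\mathcal O(1/\varepsilon)$ queries with the inverse and $\Omega(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\})$ without it [9]. Such bounds give orders of growth for particular problems.

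We ask what the optimal symmetry test is when the dynamics can be reversed, and how much reversal can save. The protocols of [2, 4–6] do not apply, because $U\mapsto U\otimes U^\dagger$ is not a representation. Replacing $U$ by $VU$ changes the output of a forward query but the input of a backward query.

We give an exact answer for every subgroup and every number of queries. Two layers of queries always suffice, and one layer can be far from optimal. We also determine the largest possible saving in the small-error limit, up to a universal constant. To our knowledge, these questions have not been considered before.

**Subgroup hypothesis testing with backward queries.**— Let $G_0$ be a closed subgroup of a compact group $G$, with Haar probability measures $\mu_0$ and $\mu$. Let $f_+$ and $f_-$ be unitary representations of $G$ on finite-dimensional spaces $\mathcal H_+$ and $\mathcal H_-$. For an unknown $g\in G$, the tester may use $f_+(g)$ and $f_-(g)^\dagger$ once each, and each may consist of several slots. Thus $f_+(U)=U^{\otimes p}$ and $f_-(U)=U^{\otimes q}$ describe $p$ forward and $q$ backward queries. Trivial $f_-$ is the setting of [2].

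Every strategy, including one with indefinite causal order (ICO), accepts with probability

$$P(g)=\langle\!\langle F(g)|T|F(g)\rangle\!\rangle,\qquad F(g)=f_+(g)\otimes f_-(g)^\dagger, \tag{1}$$

for some $T\ge0$ [5]. Its type-I error is $1-\min_{g\in G_0}P(g)$, and its type-II error is $\int P\,d\mu$. The performance operators $\rho_\mu$ and $\rho_{\mu_0}$ are the averages of $|F(g)\rangle\!\rangle\langle\!\langle F(g)|$ over $\mu$ and $\mu_0$.

A *parallel* protocol applies $F(g)$ to part of a fixed state and measures. An *echo* applies $f_-(g)^\dagger$ to part of a fixed state, performs an operation independent of $g$, applies $f_+(g)$, and measures. We write $\beta_{\rm ECHO}(\epsilon)$ and $\beta_{\rm ICO}(\epsilon)$ for the least type-II errors at type-I error at most $\epsilon$. The quantity $\bar\beta_{\rm ICO}(\epsilon)$ uses the average type-I error $1-\int P\,d\mu_0$ instead.

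**Main Results.**— Let $\Lambda$ be the set of irreducible representations of $G$ occurring in $f_+\otimes\overline{f_-}$. For an irreducible representation $\eta$ of $G_0$, let $n_{\eta,\lambda}$ be its multiplicity in $\lambda$. With $d_\lambda$ and $d_\eta$ denoting dimensions, put

$$m_\eta=\sum_{\lambda\in\Lambda}d_\lambda n_{\eta,\lambda}.$$

Recall that $D_{\max}(A\|B)=\min\{t:A\le e^tB\}$.

**Theorem 1 (Optimal type-II error with backward queries).** *For all $G$, $G_0$, $f_\pm$ and $\epsilon\in[0,1]$,*

$$\beta_{\rm ECHO}(\epsilon)=\beta_{\rm ICO}(\epsilon)=\bar\beta_{\rm ICO}(\epsilon)=(1-\epsilon)\,e^{-D_{\max}(\rho_{\mu_0}\|\rho_\mu)}=(1-\epsilon)\min_{\eta:\,m_\eta>0}\frac{d_\eta}{m_\eta}. \tag{2}$$

The lower bound is the argument of [1, 2], applied to $f_+\otimes\overline{f_-}$. The new part is that it can be attained. All proofs are in the Supplemental Material.

*a. A single echo achieves optimality.* A probe state for $f_+\otimes\overline{f_-}$ can be read as an operator $W:\mathcal H_-\to\mathcal H_+$, which suggests inserting $W$ between the two layers. In general $W$ can be applied only probabilistically, and this would cause false alarms. However, the optimal amplitude is a trace over a multiplicity space, so any basis of that space may be used. We take an Auerbach basis for the operator norm. Its elements are contractions, and its dual basis supplies input states on which they succeed with certainty.

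*b. Inverse and conjugate queries are equivalent.* The value (2) is also the optimum when each backward query is replaced by a query to $\bar U$. This is not a consequence of a general simulation. Some tasks are easy with $U,\bar U$ and exponentially hard with $U,U^\dagger$ [10].

*c. Stronger access gives nothing more.* From now on, let $G=\mathrm U(d)$ and $\epsilon=0$. We assume that $G_0$ contains the global phases, which is no restriction for uncontrolled queries. Let $\beta_{p,q}$ be the value (2) for $p$ forward and $q$ backward queries, and set

$$\beta_n^{\to}=\beta_{n,0},\qquad \beta_n^{\leftrightarrow}=\min_{p+q=n}\beta_{p,q}.$$

The optimum remains $\beta_n^\leftrightarrow$ if each query can select coherently among $I,U,U^\dagger,U^T,\bar U$, in any causal structure. With only $I,U,U^T$ it remains $\beta_n^\to$. In particular, the quantum time flip [11] does not help.

We next measure the value of backward queries. Let $n^\to(\delta)$ and $n^\leftrightarrow(\delta)$ be the least $n$ with $\beta_n^\to\le\delta$ and $\beta_n^\leftrightarrow\le\delta$, respectively. Let $\mathfrak g$ be the space of traceless Hermitian matrices with the Hilbert–Schmidt inner product. Write $\mathfrak g=\mathfrak h\oplus\mathfrak n$, where $\mathfrak h$ consists of the traceless generators of $G_0$ and $\mathfrak n=\mathfrak h^\perp$ has dimension $c$. For compact $\Omega\subset\mathfrak g$, define its largest section by

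$$s(\Omega)=\sup_{x\in\mathfrak h}\operatorname{vol}_c(\Omega_x),\qquad \Omega_x=\{y\in\mathfrak n:x+y\in\Omega\}.$$

The relevant bodies are

$$K=\{\rho-I/d:\rho\text{ a density matrix}\},\qquad B=\tfrac12(K-K)=\{X\in\mathfrak g:\|X\|_1\le1\}.$$

**Theorem 2 (The saving from backward queries).** *For every proper closed subgroup $G_0$ as above, there is $\kappa>0$ with*

$$\lim_{n\to\infty}n^c\beta_n^\to=\frac{\kappa}{s(K)},\qquad \lim_{n\to\infty}n^c\beta_n^\leftrightarrow=\frac{\kappa}{s(B)}. \tag{3}$$

*Moreover, for a universal constant $C$,*

$$\gamma(G_0):=\lim_{\delta\to0}\frac{n^\to(\delta)}{n^\leftrightarrow(\delta)}=\left(\frac{s(B)}{s(K)}\right)^{1/c}\le C\sqrt d. \tag{4}$$

The constant $\kappa$ is given in (S2). For comparison, simulating each conjugate query by $d-1$ forward queries [12] gives only $\gamma=\mathcal O(d)$.

The order $\sqrt d$ is attained, and the second layer is responsible for it. Let $\beta_n^{\rm PAR}$ be the least type-II error of a parallel protocol with zero type-I error, using any split of $n$ queries into forward and backward ones. Define $n^{\rm PAR}(\delta)$ accordingly.

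**Theorem 3 (Failure of parallel optimality).** *For $G_0=\mathrm U(1)\times\mathrm U(d-1)$ we have $\gamma(G_0)=\sqrt{d-1}$, and*

$$\frac{\sqrt{d-1}}{72}\le\liminf_{\delta\to0}\frac{n^{\rm PAR}(\delta)}{n^\leftrightarrow(\delta)}\le\limsup_{\delta\to0}\frac{n^{\rm PAR}(\delta)}{n^\leftrightarrow(\delta)}\le\sqrt{d-1}. \tag{5}$$

**Applications.**— We treat the three symmetries studied in [2], followed by two for which the echo has a larger effect.

**Identity, Z-symmetry and T-symmetry Testing.** Here $G_0$ consists, up to phases, of the identity, the diagonal unitaries, or the real unitaries. For qubits, $U$ and $\bar U$ are equivalent representations of $\mathrm{SU}(2)$. Hence $\beta_{p,q}=\beta_{p+q,0}$, and the three formulas of [2] remain optimal with backward queries. This is special to $d=2$. For each of the three families,

$$\lim_{d\to\infty}\gamma(G_0)=\frac\pi2. \tag{6}$$

**Eigenstate Testing.** The subgroup in Theorem 3 consists of the unitaries with eigenstate $|0\rangle$. For every $n$ and $d\ge2$,

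$$\beta_n^\leftrightarrow=\binom{\lceil n/2\rceil+d-1}{d-1}^{-1}\binom{\lfloor n/2\rfloor+d-1}{d-1}^{-1}. \tag{7}$$

At $d=2$ this is the Z-symmetry formula of [2]. Up to a phase, the optimal amplitude is a polynomial in $|\langle0|U|0\rangle|$. Singular value transformation [13] would implement it in $n$ layers, whereas the echo uses two.

**Product Testing.** Let $d=r^2$ with $r\ge3$, and let $G_0=\mathrm U(r)\otimes\mathrm U(r)$. The hypothesis is that two subsystems do not interact. With two queries,

$$\beta_2^\leftrightarrow=\frac1{d+1},\qquad \beta_2^{\rm PAR}=\beta_2^\to=\frac{(r-1)^2}{2(d+1)}. \tag{8}$$

For two qutrits these errors are $1/10$ and $1/5$. As $d$ grows, they tend to $0$ and $1/2$. The optimal echo checks whether a local perturbation stays local. Its acceptance probability is an affine function of the averaged bipartite out-of-time-order correlator of [14].

**Concluding remarks.**— The max-relative entropy still determines the optimal symmetry test when the dynamics can be reversed, but the optimal protocol is now an echo. In the small-error limit, the largest saving over all closed subgroups is $\Theta(\sqrt d)$.

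Theorem 1 holds at every query number. Theorems 2 and 3 take $\delta\to0$ at fixed $d$, and we have not proved a bound of order $\sqrt d$ uniformly in $\delta$. We also leave open whether $\gamma(G_0)\le\sqrt{d-1}$ always holds, and when the optimal echo has an efficient circuit.

---

# Supplemental Material

After fixing notation, we proceed as follows.

- Theorem 1 is proved in Sections II A and II B.
- Theorem 2 is proved in Sections II C–II E.
- Theorem 3 is proved in Section II F, using the value of $\gamma$ from Section III B.
- Equations (6)–(8) are derived in Section III.

## I. Notations

We write $|X\rangle\!\rangle=\sum_{i,j}X_{ij}|i\rangle|j\rangle$, so that $(A\otimes I)|X\rangle\!\rangle=|AX\rangle\!\rangle$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The $L^2$ norms on $G$ and $G_0$ are $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu_0}$.

Let $\mathcal P$ be the span of the matrix coefficients of all $\lambda\in\Lambda$. It is also the span of the entries of $F(g)$, since $f_-^\dagger$ and $\overline{f_-}$ have the same entries. Put $\chi_\Lambda=\sum_{\lambda\in\Lambda}d_\lambda\chi_\lambda$, where $\chi_\lambda$ is the character.

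For $\mathrm U(d)$ with $p$ forward and $q$ backward queries, we write $\mathcal P_{p,q}$ and $\Lambda_{p,q}$. In terms of highest weights [15],

$$\Lambda_{p,q}=\Big\{\lambda\in\mathbb Z^d:\ \lambda_1\ge\dots\ge\lambda_d,\ \sum_i\lambda_i=p-q,\ \sum_i|\lambda_i|\le p+q\Big\}. \tag{S1}$$

For fixed $(p,q)$, acceptance probabilities do not depend on the global phase. In Sections II C–II F we therefore work on $\mathrm{SU}(d)$, with $H=G_0\cap\mathrm{SU}(d)$ and Haar probability measure $dh$. Put $N=d^2-1$ and $k=\dim\mathfrak h=N-c$. Let $|H|$ and $|\mathrm{SU}(d)|$ be the Riemannian volumes for the Hilbert–Schmidt metric, with counting measure in dimension zero. The constant in Theorem 2 is

$$\kappa=(2\pi)^c\,\frac{|H|}{|\mathrm{SU}(d)|}. \tag{S2}$$

The known volumes [16]

$$\operatorname{vol}K=\frac{\sqrt d\,(2\pi)^{d(d-1)/2}\prod_{j<d}j!}{N!},\qquad |\mathrm{SU}(d)|=\frac{\sqrt d\,(2\pi)^{(d^2+d-2)/2}}{\prod_{j<d}j!}$$

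give

$$N!\,\operatorname{vol}(K)\,|\mathrm{SU}(d)|=d\,(2\pi)^N. \tag{S3}$$

For a measure $\nu$ on $\mathfrak g$, we write $\hat\nu(X)=\int e^{i\operatorname{Tr}\xi X}d\nu(\xi)$. The same convention is used for functions.

## II. Detailed proofs of the main results

### A. The lower bound in Theorem 1

The following lemma restates the calculation in [2]. A related type-by-type bound for forward parallel tests appears in [3]. It holds for any finite set $\Lambda$ of irreducible representations.

**Lemma S1.** *For $\varphi\in\mathcal P$, let $\varphi_\eta$ be the component of $\varphi|_{G_0}$ in the span of the matrix coefficients of $\eta$. Then*

$$\|\varphi\|_\mu^2\ge\sum_{\eta:\,m_\eta>0}\frac{d_\eta}{m_\eta}\|\varphi_\eta\|_{\mu_0}^2. \tag{S4}$$

*The maximum of $\|\varphi\|_{\mu_0}^2/\|\varphi\|_\mu^2$ is $\max_\eta m_\eta/d_\eta$. This is also the norm of convolution by $\chi_\Lambda$ on $L^2(G_0)$.*

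*Proof.* Let $R:\mathcal P\to L^2(G_0)$ be restriction. The reproducing kernel of $\mathcal P$ is $\chi_\Lambda(g'^{-1}g)$. So $RR^\dagger$ is convolution by $\chi_\Lambda|_{G_0}=\sum_\eta m_\eta\chi_\eta$, which acts on the coefficients of $\eta$ as the scalar $m_\eta/d_\eta$. This gives $\|R\|^2$. Inequality (S4) holds because $(RR^\dagger)^{-1/2}R$, with the inverse taken on the support, is a partial isometry. ∎

For $\varphi(g)=\langle v|F(g)\rangle\!\rangle$ we have $\langle v|\rho_\mu|v\rangle=\|\varphi\|_\mu^2$, and likewise for $\mu_0$. Hence $e^{D_{\max}(\rho_{\mu_0}\|\rho_\mu)}=\max_\eta m_\eta/d_\eta$. Diagonalizing $T$ in (1) gives $P=\sum_i|\varphi_i|^2$ with $\varphi_i\in\mathcal P$. Therefore

$$\int P\,d\mu\ge\min_\eta\frac{d_\eta}{m_\eta}\int P\,d\mu_0.$$

This proves the lower bound for both kinds of type-I error.

For the stronger access in paragraph *c*, apply the same argument with $\Lambda=\bigcup_{p+q\le n}\Lambda_{p,q}$. Since $G_0$ contains the phases, $\eta$ determines $p-q$. For fixed $p-q$, the sets (S1) are nested. The bound is thus $\min_{p+q\le n}\beta_{p,q}$, which equals $\beta_n^\leftrightarrow$ because queries may be ignored. With $I,U,U^T$ alone, only $q=0$ occurs.

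### B. The optimal echo

The group acts on operators $X:\mathcal H_-\to\mathcal H_+$ by

$$g\cdot X=f_+(g)Xf_-(g)^\dagger.$$

With the Hilbert–Schmidt inner product, this is the unitary representation $f_+\otimes\overline{f_-}$. Fix one irreducible subspace $E_\lambda$ for each $\lambda\in\Lambda$. Fix also $\eta$ with $m_\eta>0$, written in unitary matrices.

Let $M_\lambda$ be the space of tuples $W=(W_1,\dots,W_{d_\eta})$ in $E_\lambda$ such that

$$h\cdot W_b=\sum_a\eta_{ab}(h)W_a\qquad(h\in G_0).$$

It has dimension $n_{\eta,\lambda}$. We regard $W$ as the operator $\sum_bW_b\otimes|b\rangle$ from $\mathcal H_-$ to $\mathcal H_+\otimes\mathbb C^{d_\eta}$. By unitarity of $\eta$, the operator $W^\dagger W'=\sum_bW_b^\dagger W'_b$ commutes with $f_-(G_0)$ for all $W,W'\in M_\lambda$.

**Lemma S2.** *There are a basis $\{W^j\}$ of $M_\lambda$ and density matrices $\sigma^j$ on $\mathcal H_-$, commuting with $f_-(G_0)$, such that*

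$$\|W^j\|\le1,\qquad \operatorname{Tr}[\sigma^jW^{j\dagger}W^l]=\delta_{jl}. \tag{S5}$$

*Proof.* We start with Auerbach's classical argument. Among all bases in the operator-norm unit ball of $M_\lambda$, choose one whose determinant has the largest modulus. By Cramer's rule, its coordinate functionals $\ell^j$ have norm at most one.

Extend $\ell^j$ to all operators $\mathcal H_-\to\mathcal H_+\otimes\mathbb C^{d_\eta}$ by the Hahn–Banach theorem. Trace duality and the singular value decomposition give

$$\ell^j(W)=\sum_it_i\langle u_i|W|v_i\rangle,$$

with unit vectors $u_i,v_i$, weights $t_i>0$, and $\sum_it_i\le1$. Since $\ell^j(W^j)=1$ and $\|W^j\|\le1$, we must have $\sum_it_i=1$ and $u_i=W^jv_i$.

Thus $\ell^j(W)=\operatorname{Tr}[\sigma W^{j\dagger}W]$ for the state $\sigma=\sum_it_i|v_i\rangle\langle v_i|$. Let $\sigma^j$ be the average of $\sigma$ under $f_-(G_0)$. This averaging does not change the functional on $M_\lambda$. ∎

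Define functionals on $E_\lambda$ by

$$\ell_a^j(X)=d_\eta\operatorname{Tr}[\sigma^jW_a^{j\dagger}X].$$

Invariance of $\sigma^j$ gives $\ell_a^j(h\cdot X)=\sum_b\eta_{ab}(h)\ell_b^j(X)$. By Schur's lemma, these functionals vanish on all $G_0$-isotypic components other than $\eta$, and $\ell_a^j(W_b^l)$ is a multiple of $\delta_{ab}$. Summing over $a=b$ and using (S5), we obtain

$$\ell_a^j(W_b^l)=\delta_{ab}\delta_{jl}. \tag{S6}$$

The $\eta$-isotypic component of $E_\lambda$ is $M_\lambda\otimes\mathbb C^{d_\eta}$. By (S6), $\sum_j\ell_a^j(g\cdot W_b^j)$ is obtained by compressing the action of $g$ to this component, taking the partial trace over $M_\lambda$, and reading the $(a,b)$ entry. A partial trace does not depend on the basis. Choose instead a basis $\{e^j\}$ of $M_\lambda$ whose components $e_a^j$ are orthonormal. Then

$$\sum_j\ell_a^j(g\cdot W_b^j)=\sum_j\langle e_a^j,\,g\cdot e_b^j\rangle. \tag{S7}$$

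We now restore the label $\lambda$ and give the protocol. It uses a label register, the system, and a reference.

1. Prepare $\sum_{\lambda,j}\sqrt{d_\lambda/m_\eta}\;|\lambda,j\rangle\,|\sqrt{\sigma^{\lambda j}}\rangle\!\rangle$, and apply $f_-(g)^\dagger$ to the system.
2. Perform a two-outcome instrument whose successful outcome has Kraus operator $\sum_{\lambda,j}|\lambda,j\rangle\langle\lambda,j|\otimes W^{\lambda j}$. This operator is a contraction by (S5). Reject on failure.
3. Apply $f_+(g)$ to $\mathcal H_+$. Accept if the label, system and reference are found in the span of

$$|\theta_a\rangle=\sum_{\lambda,j}\sqrt{d_\lambda d_\eta/m_\eta}\;|\lambda,j\rangle\,|W_a^{\lambda j}\sqrt{\sigma^{\lambda j}}\rangle\!\rangle,\qquad a=1,\dots,d_\eta.$$

The vectors $\theta_a$ are orthonormal by (S6). Before the last measurement, the unnormalized state is

$$\sum_{\lambda,j,b}\sqrt{d_\lambda/m_\eta}\;|\lambda,j\rangle\,|(g\cdot W_b^{\lambda j})\sqrt{\sigma^{\lambda j}}\rangle\!\rangle\,|b\rangle.$$

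Taking its overlaps with $|\theta_a\rangle|b\rangle$ and using (S7) gives

$$P(g)=\frac1{d_\eta}\sum_{a,b}|\Phi_{ab}(g)|^2,\qquad \Phi_{ab}(g)=\frac1{m_\eta}\sum_{\lambda,j}d_\lambda\langle e_a^{\lambda j},\,g\cdot e_b^{\lambda j}\rangle.$$

For $h\in G_0$ we have $\Phi(h)=\eta(h)$, so $P(h)=1$. Schur orthogonality on $G$ gives

$$\int|\Phi_{ab}|^2d\mu=\frac1{m_\eta^2}\sum_\lambda d_\lambda^2\,\frac{n_{\eta,\lambda}}{d_\lambda}=\frac1{m_\eta}.$$

Hence $\int P\,d\mu=d_\eta/m_\eta$. Choose the best $\eta$, and additionally reject with probability $\epsilon$. Since an echo is a special case of an ICO strategy, Theorem 1 follows. ∎

### C. Two lemmas on the limit of many queries

**Lemma S3.** *Let $\rho_n$ be states on $(\mathbb C^d)^{\otimes n}$, and let $p_n+q_n=n$. Every subsequence has a further subsequence along which $p_n/n\to t$ and*

$$\operatorname{Tr}\rho_n\big[(e^{iX/n})^{\otimes p_n}\otimes(e^{iX'/n})^{\otimes q_n}\big]\to\mathbb E\,e^{i\operatorname{Tr}(\xi_+X+\xi_-X')} \tag{S8}$$

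*for all Hermitian $X,X'$. Here $\xi_+$ and $\xi_-$ are random positive semidefinite matrices of traces $t$ and $1-t$.*

*Proof.* Take a finite informationally complete measurement $\{O_j\}$, and Hermitian matrices $\Theta_j$ with $\sum_j\operatorname{Tr}(\Theta_jX)O_j=X$ for all $X$. Then

$$\sum_je^{i\operatorname{Tr}(\Theta_jX)/n}O_j=e^{iX/n}+\mathcal O(n^{-2}).$$

Measure every system. Let $\xi_\pm^{(n)}$ be $1/n$ times the sums of the observed $\Theta_j$ over the two groups of systems. Their joint characteristic function differs from the left side of (S8) by $\mathcal O(1/n)$. They are uniformly bounded, so a subsequence converges in law, which gives (S8).

Set $X'=0$ and let $X$ range over multiples of $|z\rangle\langle z|$. Then (S8) shows that $\langle z|\xi_+|z\rangle$ is a limit in law of outcomes of the positive observable $n^{-1}\sum_{l\le p_n}|z\rangle\langle z|_l$. A countable dense set of vectors $z$ gives $\xi_+\ge0$. Multiples of $X=I$ give its trace. The same argument applies to $\xi_-$. ∎

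**Lemma S4.** *Consider a sequence of parallel tests with $n\to\infty$ calls to $g$, $g^\dagger$ or $\bar g$. Suppose they have pure output states $\psi_n(g)$, zero type-I error, and type-II errors $\beta_n$. Suppose also that, for a probability measure $\nu$ on $\mathfrak g$,*

$$\int_H\langle\psi_n(h)|\psi_n(he^{iX/n})\rangle\,dh\to\hat\nu(X)\qquad(X\in\mathfrak g).$$

*Then every compact $\Omega\subset\mathfrak g$ with $s(\Omega)>0$ satisfies*

$$\liminf_n n^c\beta_n\ge\kappa\,\frac{\nu(\Omega)^2}{s(\Omega)}.$$

*Proof.* Let $M_n$ be the accepting effect, and put $\varphi_n=M_n\psi_n$. Then $\varphi_n=\psi_n$ on $H$, and $\int\|\varphi_n\|^2d\mu\le\beta_n$. Both functions are $n$-Lipschitz. Also, $e^{i(X+X')/n}=e^{iX/n}e^{iX'/n}+\mathcal O(n^{-2})$ on bounded sets. We may therefore split such exponentials inside $\varphi_n$ and $\psi_n$ at a cost $\mathcal O(1/n)$.

Let $w$ be a smooth function on $\mathfrak g$ supported in the ball of radius $r$. Put

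$$S(w)=\sup_{x\in\mathfrak h}\int_{\mathfrak n}|\hat w(x+y)|^2dy.$$

For a vector-valued $v\in L^2(\mathfrak g)$, Plancherel's theorem and the Cauchy–Schwarz inequality in the $\mathfrak n$-frequency give

$$\int_{\mathfrak h}\Big\|\int_{\mathfrak g}w(X)v(Z+X)\,dX\Big\|^2dZ\le(2\pi)^{-c}S(w)\int_{\mathfrak g}\|v\|^2. \tag{S9}$$

Let $\omega_R$ be the volume of the ball of radius $R$ in $\mathfrak h$. Consider

$$J_n=\int_Hdh\int_{Z\in\mathfrak h,\,|Z|\le R}dZ\int_{\mathfrak g}dX\;w(X)\,\langle\varphi_n(he^{iZ/n})|\varphi_n(he^{i(Z+X)/n})\rangle.$$

Since $he^{iZ/n}\in H$, both copies of $\varphi_n$ can be replaced by $\psi_n$. Splitting the exponential and using invariance of $dh$ gives $J_n\to\omega_R\int\hat w\,d\nu$.

For an upper bound, apply (S9) to $v(Z+Y)=\varphi_n(he^{i(Z+Y)/n})$, cut off to $|Z|\le R+r$ and $|Y|\le r$, where $Y\in\mathfrak n$. By Cauchy–Schwarz and another splitting,

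$$|J_n|^2\le\omega_R\,\omega_{R+r}\,(2\pi)^{-c}S(w)\int_H\int_{|Y|\le r}\|\varphi_n(he^{iY/n})\|^2\,dY\,dh+o(1).$$

The map $(h,Y)\mapsto he^{iY}$ parametrizes a tubular neighborhood of $H$, with Jacobian one at $Y=0$. So the last integral is at most $(1+o(1))\,n^c\beta_n\,|\mathrm{SU}(d)|/|H|$. Letting $n\to\infty$ and then $R\to\infty$ yields

$$\kappa\,\Big|\int\hat w\,d\nu\Big|^2\le S(w)\,\liminf_n n^c\beta_n.$$

By continuity this extends to Schwartz functions $w$. Take $0\le\hat w\le1$, equal to one on $\Omega$ and supported in its closed $\varepsilon$-neighborhood $\Omega^\varepsilon$. Then $\int\hat w\,d\nu\ge\nu(\Omega)$ and $S(w)\le s(\Omega^\varepsilon)$.

It remains to see that $s(\Omega^\varepsilon)\to s(\Omega)$. Take nearly maximizing points $x_\varepsilon$ and a subsequence with $x_\varepsilon\to x$. The corresponding sections lie in $(\Omega^{\varepsilon+|x_\varepsilon-x|})_x$, whose volumes tend to $\operatorname{vol}_c\Omega_x$. ∎

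### D. Proof of (3)

*Lower bounds.* By Theorem 1 with trivial $f_-$, or by [2], the value $\beta_{p,q}$ is attained by a parallel test for $g^{\otimes p}\otimes\bar g^{\otimes q}$. Apply Lemma S3 to these tests with $X'=-X^T$. Along a subsequence, the hypothesis of Lemma S4 holds with $\nu$ supported in

$$\Omega_t=tK-(1-t)K.$$

Hence $\liminf n^c\beta_{p_n,q_n}\ge\kappa/s(\Omega_t)$ along that subsequence. For forward queries, $\Omega_t=K$.

For general $t$, let $A$ be a section of $\Omega_t$. Then $\frac12(A-A)\subset B\cap\mathfrak n$, because $\Omega_t-\Omega_t=K-K$. The Brunn–Minkowski inequality gives $\operatorname{vol}_cA\le\operatorname{vol}_c\frac12(A-A)$. Since $B=\Omega_{1/2}$, we obtain

$$s(\Omega_t)\le\operatorname{vol}_c(B\cap\mathfrak n)=s(B). \tag{S10}$$

The initial subsequence was arbitrary, so both lower bounds follow.

*Upper bounds.* Take either $(p,q)=(n,0)$ and $\Omega=K$, or $p=q=n/2$ and $\Omega=B$. Odd $n$ in the second case follows by monotonicity. Put $\Sigma_n=\sum_{\lambda\in\Lambda_{p,q}}d_\lambda^2$.

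After centering and division by $n$, the weights (S1) form a lattice grid in the polytope of ordered spectra of $\Omega$. By Weyl's dimension formula, $\Sigma_n/n^N$ is asymptotically a Riemann sum for a fixed multiple of $\int\prod_{i<j}(x_i-x_j)^2dx$ over this polytope. By Weyl's integration formula, its limit is $\operatorname{vol}\Omega$ times a constant depending only on $d$. For $\Omega=K$, $\Sigma_n=\binom{n+N}{N}$ is the dimension of the homogeneous polynomials of degree $n$ in $d^2$ variables. This fixes the constant, and (S3) gives in both cases

$$\Sigma_n\sim\frac{|\mathrm{SU}(d)|\operatorname{vol}\Omega}{d\,(2\pi)^N}\,n^N. \tag{S11}$$

The function $\phi_n=\chi_\Lambda/\Sigma_n$ is a convex combination of normalized characters. It therefore equals $\operatorname{Tr}\rho_n(g^{\otimes p}\otimes\bar g^{\otimes q})$ for some state $\rho_n$. By Lemma S3, $\phi_n(e^{iX/n})\to\hat\nu(X)$ along a subsequence, with $\nu$ supported in $\Omega$.

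Now $\int|\phi_n|^2d\mu=1/\Sigma_n$, and $|\phi_n|$ is invariant under the $d$ central elements of $\mathrm{SU}(d)$. Fatou's lemma near these elements and (S11) give

$$\int_{\mathfrak g}|\hat\nu|^2\le\frac{(2\pi)^N}{\operatorname{vol}\Omega}.$$

Thus $\nu$ has a density whose squared $L^2$ norm is at most $1/\operatorname{vol}\Omega$. By the equality case of Cauchy–Schwarz, $\nu$ is uniform on $\Omega$. The convergence therefore holds along the whole sequence.

By Lemma S1, $1/\beta_{p,q}$ is the norm of convolution by $\Sigma_n\phi_n$ on $L^2(H)$. Take a continuous compactly supported $u$ on $\mathfrak h$. Use the trial function $ze^{iZ/n}\mapsto z^{p-q}u(Z)$, where $z$ runs over the center, extended by zero. Its Rayleigh quotient is

$$\frac{d\,\Sigma_n}{|H|\,n^k}\left(\frac{\int_{\mathfrak h}|\hat u(-x)|^2\operatorname{vol}_c(\Omega_x)\,dx}{\operatorname{vol}\Omega\,\int_{\mathfrak h}|u|^2}+o(1)\right).$$

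By Plancherel's theorem, the supremum of the inner fraction over $u$ is $(2\pi)^ks(\Omega)/\operatorname{vol}\Omega$. Here the essential supremum of the section volumes equals their supremum because $\Omega$ is a convex body. Substituting (S11) gives $\liminf n^{-c}/\beta_{p,q}\ge s(\Omega)/\kappa$. This proves (3), and hence the equality in (4). ∎

### E. Proof of the bound in (4)

We use two results from Banach space theory.

(i) The trace class has cotype 2 [17], and the volume ratio of a finite-dimensional normed space is bounded in terms of its cotype-2 constant [18]. Thus there is a universal $C_0$ with the following property. The unit ball $L$ of any $c$-dimensional real subspace of the trace class contains a centered ellipsoid $\mathcal E$ with $\operatorname{vol}_cL\le C_0^c\operatorname{vol}_c\mathcal E$.

(ii) The noncommutative little Grothendieck inequality [19] concerns a linear map $\mathcal A$ from the $d\times d$ matrices, with the operator norm, to a Hilbert space. It provides density matrices $\sigma_1,\sigma_2$ such that, for all $Z$,

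$$\|\mathcal AZ\|^2\le\|\mathcal A\|^2\big(\operatorname{Tr}\sigma_1Z^\dagger Z+\operatorname{Tr}\sigma_2ZZ^\dagger\big).$$

Apply (i) to $L=B\cap\mathfrak n$, and write $\mathcal E=\{\sum_jt_jY_j:\sum_jt_j^2\le1\}$. Define $\mathcal AZ=(\operatorname{Tr}Y_jZ)_j$. For Hermitian $Z$,

$$\|\mathcal AZ\|=\max_{Y\in\mathcal E}|\operatorname{Tr}YZ|\le\|Z\|.$$

Splitting a general $Z$ into Hermitian and anti-Hermitian parts gives $\|\mathcal A\|^2\le2$. Apply (ii) to $Z=|z\rangle\langle z|$ for a unit vector $z$, and put $\sigma=(\sigma_1+\sigma_2)/2$. Every $Y\in\mathcal E$ then satisfies

$$\frac{|\langle z|Y|z\rangle|}{2\sqrt d}\le\sqrt{\frac{\langle z|\sigma|z\rangle}{d}}\le\langle z|\tau|z\rangle,\qquad \tau=\tfrac12(\sigma+I/d).$$

So $\tau+\mathcal E/(2\sqrt d)$ consists of density matrices. Using (S10),

$$s(K)\ge(2\sqrt d)^{-c}\operatorname{vol}_c\mathcal E\ge(2C_0\sqrt d)^{-c}s(B).$$

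This proves Theorem 2 with $C=2C_0$. ∎

### F. Proof of (5)

Put $D=d-1$, so that $c=2D$. Section III B shows that $\gamma=\sqrt D$. The upper bound in (5) follows because the forward optimum is parallel.

For $\xi\in\mathfrak g$, let $S$ be its lower-right $D\times D$ block and $y\in\mathbb C^D$ its lower-left column. Then $S$ parametrizes $\mathfrak h$, $y$ parametrizes $\mathfrak n$, and $B\cap\mathfrak n=\{|y|\le1/2\}$. Define the compact set

$$\Omega=\Big\{\xi\in\mathfrak g:\ \|S\|_1\le2,\quad yy^\dagger\le\frac{1203}{D}I+DS^2\Big\}.$$

Its sections are complex ellipsoids. Using $1+x^2\le e^{|x|}$ on the eigenvalues of $DS/\sqrt{1203}$, we obtain

$$\frac{s(\Omega)}{s(B)}=4^D\max_{\|S\|_1\le2}\det\Big(\frac{1203}{D}I+DS^2\Big)\le\Big(\frac{4\cdot1203\,e^{2/\sqrt{1203}}}{D}\Big)^D\le\Big(\frac{5100}{D}\Big)^D. \tag{S12}$$

Consider any sequence of parallel tests with zero type-I error. Purify their inputs, and let $\rho_n$ be the marginals on the query systems. Then

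$$\langle\psi_n(h)|\psi_n(he^{iX/n})\rangle=\operatorname{Tr}\rho_n\big[(e^{iX/n})^{\otimes p_n}\otimes(he^{-iX/n}h^\dagger)^{\otimes q_n}\big].$$

By Lemma S3 and dominated convergence, Lemma S4 applies along a subsequence, with $\nu$ the law of

$$\xi=\xi_+-h^\dagger\xi_-h-\frac{2t-1}{d}I.$$

Here $h$ is Haar distributed on $H$ and independent of $(\xi_+,\xi_-)$. This random relative rotation is what limits a parallel protocol. We show that it usually forces $\xi\in\Omega$.

Write

$$\xi_+=\begin{pmatrix}\alpha&v^\dagger\\v&A\end{pmatrix},\qquad h^\dagger\xi_-h=\begin{pmatrix}\alpha'&v'^\dagger\\v'&A'\end{pmatrix}.$$

Then $y=v-v'$ and $S=A-A'-\frac{2t-1}{d}I$, so $\|S\|_1\le2$. Positivity gives $vv^\dagger\le\alpha A$ and $v'v'^\dagger\le\alpha'A'$. Since $\alpha+\alpha'\le1$, Cauchy–Schwarz gives

$$yy^\dagger\le A+A'. \tag{S13}$$

Let $Q,Q'$ be the spectral projections of $A,A'$ for eigenvalues greater than $200/D$. They vanish if $D\le200$, and their ranks are always at most $D/200$. Conditionally on $\xi_\pm$, the projection $Q'$ is rotated by a Haar-random element of $\mathrm U(D)$.

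Suppose $D>200$. Before this rotation, choose $1/4$-nets of the unit spheres of the two ranges, each of size at most $9^{D/100}$. The norm $\|QQ'\|$ is at most twice the largest overlap between the nets. Each overlap exceeds $1/4$ with probability $(15/16)^{D-1}$. Hence

$$\Pr\big(\|QQ'\|>\tfrac12\big)\le9^{D/50}(15/16)^{D-1}<\tfrac12.$$

Now assume $\|QQ'\|\le1/2$. For a unit vector $z$, put $u=QAz$ and $u'=Q'A'z$. Then

$$|u-u'|^2\ge|u|^2+|u'|^2-|u||u'|\ge\tfrac14(|u|+|u'|)^2.$$

Both $|Az-u|$ and $|A'z-u'|$ are at most $200/D$, so $|u-u'|\le|Sz|+401/D$. It follows that

$$\langle z|(A+A')|z\rangle\le|u|+|u'|+\frac{400}{D}\le2|Sz|+\frac{1202}{D}\le D|Sz|^2+\frac{1203}{D}.$$

Together with (S13), this shows $\xi\in\Omega$.

Thus $\nu(\Omega)=1$ for $D\le200$, and $\nu(\Omega)\ge1/2$ otherwise. In both cases $\nu(\Omega)\ge2^{-D/200}$. The sequence of tests and the initial subsequence were arbitrary, so Lemma S4 and (S12) give

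$$\liminf_n n^{2D}\beta_n^{\rm PAR}\ge2^{-D/100}\Big(\frac{D}{5100}\Big)^D\frac{\kappa}{s(B)}.$$

Compare with (3) and take $2D$-th roots. Since $2^{1/200}\sqrt{5100}<72$, the lower bound in (5) follows. ∎

## III. Applications via case study

### A. Application: Identity, Z-symmetry and T-symmetry tests

For a convex body $\Omega\subset\mathbb R^M$, consider sections of codimension $l$ in a fixed direction. Let $s$ be their largest volume, and let $\Pi$ be the complementary orthogonal projection. Fubini's theorem and the Rogers–Shephard inequality [20] give

$$\operatorname{vol}\Omega\le s\cdot\operatorname{vol}_l(\Pi\Omega)\le\binom Ml\operatorname{vol}\Omega. \tag{S14}$$

Use complex Hermitian matrices for the identity and Z-symmetry tests, and put $b=2$. Use real symmetric matrices for the T-symmetry test, and put $b=1$. The ambient dimension is $M=d+bd(d-1)/2$, and $\mathfrak n$ has codimension at most $d$ in this space. Define

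$$\widetilde B=\{X:\|X\|_1\le1\},\qquad \widetilde K=\{X\ge0:\operatorname{Tr}X\le1\}.$$

Their largest sections parallel to $\mathfrak n$ have volumes $s(B)$ and $s(K)$. For $\widetilde B$ this is because the central section is largest. For $\widetilde K$, rescaling to trace one can only enlarge a section. In the real case we also use that the real part of a density matrix is a density matrix.

Both bodies contain a ball of radius $1/(2d)$ and lie in the unit ball. So (S14) gives

$$s(B)=e^{\mathcal O(d\log d)}\operatorname{vol}\widetilde B,\qquad s(K)=e^{\mathcal O(d\log d)}\operatorname{vol}\widetilde K.$$

The volume formula of Kabluchko, Prochno and Thäle [21], specialized to the trace norm, states that

$$(\operatorname{vol}\widetilde B)^{1/M}\sim\pi\sqrt{\pi/b}\;e^{1/4}d^{-3/2}.$$

The Wishart integral gives

$$M!\operatorname{vol}\widetilde K=\int_{X\ge0}e^{-\operatorname{Tr}X}dX=(2\pi)^{bd(d-1)/4}\prod_{j=0}^{d-1}\Gamma(1+bj/2).$$

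By Stirling's formula, $(\operatorname{vol}\widetilde K)^{1/M}\sim2\sqrt{\pi/b}\,e^{1/4}d^{-3/2}$. Since $c/M\to1$, equation (4) gives (6). ∎

### B. Application: Eigenstate test

Again put $D=d-1$.

*Forward and backward queries.* Take $p=\lceil n/2\rceil$, $q=\lfloor n/2\rfloor$, and $\eta(h)=h_{00}^{\,p-q}$. By the interlacing rule, the members of $\Lambda_{p,q}$ containing $\eta$ are $(p-j,0,\dots,0,j-q)$ for $0\le j\le q$, each with multiplicity one. They are exactly the constituents of $\mathrm{Sym}^p\mathbb C^d\otimes\overline{\mathrm{Sym}^q\mathbb C^d}$. Hence

$$m_\eta=\binom{p+D}{D}\binom{q+D}{D},$$

and the echo attains (7).

For the converse, take any test with $n$ queries and zero type-I error. Average its acceptance probability over left and right translations by $G_0$. The result lies in $\mathcal P_{n,n}$. By the same branching rule, the bi-invariant part of this space has dimension $n+1$. It is therefore spanned by $1,x,\dots,x^n$, where $x=|U_{00}|^2$.

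We obtain a polynomial $P(x)$ of degree at most $n$, nonnegative on $[0,1]$, with $P(1)=1$. The Markov–Lukács theorem [22] writes it as

$$P=A^2+x(1-x)A'^2\quad(n\text{ even}),\qquad P=xA^2+(1-x)A'^2\quad(n\text{ odd}),$$

where $A,A'$ are real polynomials and $\deg A\le q$. In both cases $P\ge|\varphi|^2$ for

$$\varphi(U)=U_{00}^{\,p-q}A(|U_{00}|^2)\in\mathcal P_{p,q}.$$

This function restricts to $\pm\eta$ on $G_0$. So (S4) gives $\int P\,d\mu\ge1/m_\eta$, which proves (7).

*Forward queries only.* By the Cauchy decomposition, $m_\eta$ is the multiplicity of $\eta$ in $\mathrm{Sym}^n\big((\mathbb C\oplus\mathbb C^D)\otimes\mathbb C^d\big)$, with $G_0$ acting on the first factor. Label $\eta$ by an integer $a\ge0$ and a partition $\zeta$ of $n-a$ with at most $D$ rows. A second use of the Cauchy decomposition, followed by Weyl's dimension formula, gives

$$\frac{m_\eta}{d_\eta}=\binom{a+D}{D}\frac{\dim_{\mathrm U(d)}\zeta}{\dim_{\mathrm U(D)}\zeta}=\binom{a+D}{D}\prod_{i=1}^D\frac{\zeta_i+d-i}{d-i}.$$

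The leading term is $a^D\prod_i\zeta_i/(D!)^2$. By the arithmetic–geometric mean inequality, it is largest at $a\sim n/2$ and $\zeta_i\sim n/(2D)$. Therefore

$$\beta_n^\to\sim D^D(D!)^2(2/n)^{2D},\qquad \beta_n^\leftrightarrow\sim(D!)^2(2/n)^{2D},$$

and $\gamma=\sqrt D$. ∎

### C. Application: Product test

For $p=q=1$, the set $\Lambda$ consists of the trivial and adjoint representations. The adjoint splits under $G_0$ into three inequivalent nontrivial components, of dimensions $d-1$, $d-1$ and $(d-1)^2$. Thus

$$\beta_{1,1}=\frac{d-1}{d^2-1}=\frac1{d+1}.$$

For $(p,q)=(2,0)$, let $\mathsf S$ and $\mathsf A$ be the symmetric and antisymmetric squares of $\mathbb C^r$. The symmetric square of $\mathbb C^d$ splits as $(\mathsf S\otimes\mathsf S)\oplus(\mathsf A\otimes\mathsf A)$. Its antisymmetric square splits as $(\mathsf S\otimes\mathsf A)\oplus(\mathsf A\otimes\mathsf S)$. The best type is $\mathsf A\otimes\mathsf A$, so

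$$\beta_{2,0}=\beta_{0,2}=\frac{(r-1)^2}{2(d+1)}.$$

Both values are attained in parallel. For $r\ge3$ they lie strictly between $\beta_{1,1}$ and $1/2$.

It remains to bound a parallel test with one query in each direction. Let $\rho$ be its input marginal and $\psi(g)$ its purified output. For $h,h'\in G_0$,

$$\langle\psi(h)|\psi(hh')\rangle=\operatorname{Tr}\rho\,(h'\otimes hh'^\dagger h^\dagger).$$

The group $G_0$ acts irreducibly on $\mathbb C^d$. Averaging over $h$, and then over the conjugacy class of $h'$, therefore gives $|\operatorname{Tr}h'|^2/d^2$. For the type $\eta$ of dimension $(d-1)^2$, this yields

$$\|\psi_\eta\|_{\mu_0}^2=d_\eta\int\overline{\chi_\eta(h')}\,\frac{|\operatorname{Tr}h'|^2}{d^2}\,d\mu_0(h')=\frac{d_\eta}{d^2}.$$

Let $M$ be the accepting effect. At zero type-I error, $M\psi=\psi$ on $G_0$. Applying (S4) to the components of $M\psi$ gives

$$\int P\,d\mu\ge\frac{d_\eta}{d^2-1}\cdot\frac{d_\eta}{d^2}=\frac{(d-1)^3}{d^2(d+1)}>\frac12\qquad(d\ge9).$$

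So the best parallel test uses both queries in the same direction, and (8) follows. ∎
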